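# Behind the Gate: Learning Every Teacher Direction on a Shorter Loss Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-step population gradient descent on all parameters of a two-layer SwiGLU network, with width, step size and initialization scales held fixed as the dimension $d$ grows. The teacher is any square-integrable Gaussian multi-index function of rank $r$ and information exponent $k\ge3$. At every width $m\ge r$, the predictor's average gradient outer product (AGOP) reveals every teacher direction after $O(\log d)$ updates. This includes directions that first appear in arbitrarily high Hermite degree. The loss stays flat for $\Theta(d^{k-2})$ updates and then falls by a constant, and we identify the limiting law of that time.

Both effects come from the gate. Without it, the plateau lasts $\Theta(d^{k-1})$ updates, and no function of the current parameters finds any teacher direction during the plateau. The lower bound extends to ungated networks of any depth. No smooth architecture of fixed size, started near a nondegenerate zero of its output, improves on $d^{k-2}$. For $k=2$, the gate shortens the plateau from $\Theta(d)$ to $O(\log d)$ updates.

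> *"Lift up your heads, O ye gates"* (Psalm 24:7)

## 1 Introduction

A network can find the subspace on which its target depends well before its loss moves. Kumar (2026) proved this for ReLU students and additive teachers built from damped cubics, using an initialization that is exponentially small in the acquisition time. For SwiGLU students, the same paper proves alignment of one direction as initialization vanishes, provided the teacher has Hermite signal of degree at most three. It leaves open whether SwiGLU recovers all directions and whether its loss later decreases.

In both results, the loss is flat because the output was made extremely small. We ask: *when width, step size and initialization scale do not depend on the dimension, which networks learn the teacher subspace behind a flat loss, and for which teachers?*

The answer depends on the architecture and hardly at all on the teacher. Write $k$ for the lowest nonconstant Hermite degree of the teacher.

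**Informal Theorem 4.1 (gated networks).** *For every square-integrable teacher of rank $r$ with $k\ge3$, a gated network with at least $r$ neurons recovers the entire teacher subspace in $O(\log d)$ updates. Its loss remains at the value of the constant predictor for order $d^{k-2}$ updates and then decreases by a constant.*

For example, let $h_l$ be the normalized Hermite polynomials. Two SwiGLU neurons recover both directions of $(h_3(x_1)+h_{100}(x_2))/\sqrt2$ on the first plateau.

**Informal Theorems 4.2 and 5.1 (other networks).** *An ungated network of any fixed width and depth needs at least order $d^{k-1}$ updates to lower its loss. Before that time scale, no estimator applied to its current parameters correlates with the teacher subspace. No regular architecture of fixed size leaves the plateau in $o(d^{k-2})$ updates.*

The mechanism is as follows. With the gates held fixed, the value weights of a gated network solve a well-conditioned least-squares problem. They forget their random initialization at a geometric rate. What replaces it lies in the span of the gates and the teacher directions.

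The gates then climb the variance explained by the fitted values. A value vector can point along the teacher subspace, and this supplies one of the $k$ factors needed for correlation with the teacher. If the gates have overlap $\omega$ with that subspace, the explained variance is of order $|\omega|^{2k-2}$. Without a value vector it is of order $|\omega|^{2k}$. Since $|\omega|$ starts near $d^{-1/2}$, the two plateau lengths differ by a factor of $d$.

## 2 Related work

**Progress behind a flat loss.** Early ReLU alignment (Maennel et al., 2018), silent alignment (Atanasov et al., 2022) and hidden progress on parities (Barak et al., 2022) all separate representation from loss. Our starting point is Kumar (2026). We use that paper's SwiGLU model, profiled intercept and weakest-direction score. We also borrow its escape argument for homogeneous gradient flows and its spectral comparison for the AGOP. Our initialization regime is different: the scales are fixed, the values start smaller than the gates, and $d$ grows. Rawal and DeWeese (2026) study escape times of deep networks from small initialization.

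**Gaussian multi-index learning.** The information exponent (Ben Arous et al., 2021) and the leap complexity (Abbe et al., 2023) govern search times. Gradient flow on a correlation loss takes time of order $d^{k/2-1}$ (Şimşek et al., 2025). Fitting the link squares the correlation (Bietti et al., 2022), and an infinitely fast fit gives plateaus of order $d^{k-1}$ (Bietti et al., 2025). The ungated exponent in Theorem 4.2 is therefore expected. What we add there is its validity for simultaneous fixed-step training, its extension to any depth, and the absence of hidden progress. Zhou et al. (2026) treat orthogonal teachers from standard initialization with a modified flow and polynomial width.

**Subspaces from gradients.** Damian et al. (2022) and Dandi et al. (2024) expand a first, large gradient step in Hermite tensors and recover the directions in the leading tensor. Our expansion of the value gradient follows theirs. Zhu et al. (2026) show that the AGOP of a kernel predictor recovers the teacher subspace when its low-degree part contains all relevant directions. Theorem 4.1 needs no such condition.

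**Gated units.** Gated linear units are due to Dauphin et al. (2017), and SwiGLU to Shazeer (2020). Recent explanations of their advantage concern approximation order (Queiruga, 2026) and the conditioning of the tangent kernel (Lyu et al., 2026). Our gain of one in the exponent is a dynamical relative of a result of Ghorbani et al. (2021): tangent features fit one more degree than random features at the same width.

**Fast and slow variables.** We eliminate the readout by variable projection (Golub and Pereyra, 1973) and decouple the values from the gates by a Riccati transformation (Chang, 1972). Berthier et al. (2024) apply singular perturbation ideas to two-layer networks.

## 3 Population training and subspace diagnostics

Let $x\sim N(0,I_d)$ and $y=F(U^Tx)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. The link $F\in L^2(N(0,I_r))$ is fixed and has mean zero and variance one. We take $r$ minimal, so $F$ is not constant along any direction. For $g\sim N(0,I_r)$ define
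$$
T_l=\mathbb E[F(g)\,\mathrm{He}_l(g)],\qquad \phi_l(\xi)=\frac{T_l[\xi,\dots,\xi]}{l!},\qquad k=\min\{l:T_l\ne0\}.
$$
Here $\mathrm{He}_l$ is the Hermite tensor, and $\sum_l|T_l|^2/l!=1$. We assume $k\ge2$ throughout. Single bars denote Euclidean or Frobenius norms, and double bars denote operator norms.

**Networks and optimization.** The activation $S$ is smooth and not a polynomial, and it and all its derivatives grow at most polynomially. SiLU, GELU and the sigmoid qualify, and a fixed output scale can be absorbed into $S$. We compare
$$
f^{\rm gated}(x)=\sum_{j=1}^m a_j\,S(w_j^Tx+b_j)\,(z_j^Tx+c_j),
\qquad
f^{\rm ungated}(x)=\sum_{j=1}^m c_j\,S(w_j^Tx+b_j).
$$
The output intercept is fitted exactly, and all other parameters are updated together:
$$
L(\theta)=\operatorname{Var}(y-f_\theta),\qquad \theta_{n+1}=\theta_n-h\nabla L(\theta_n).
$$
The constant predictor has loss one. With $L_n=L(\theta_n)$, the release time is
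$$
N_\Delta=\min\{n:L_n\le1-\Delta\}.
$$

**Initialization.** Draw $w_j\sim N(0,I_d/d)$ and $z_j\sim N(0,s^2I_d/d)$ independently. Set $a_j=1$ and take any fixed $c_j\in[-s,s]$. Put
$$
\mu_l(w,b)=\mathbb E\,S^{(l)}(w^Tx+b).
$$
Call a bias $b$ *admissible* if $\mu_l(w,b)\ne0$ for unit $w$ and all $l\ge1$. Each of these functions of $b$ is entire, and none vanishes identically because $S$ is not a polynomial. Thus all but countably many biases are admissible. We fix admissible $b_1,\dots,b_m$, for instance by one Gaussian draw.

**AGOP subspaces.** Let $\mathsf G_n=\mathbb E[\nabla_xf_n\nabla_xf_n^T]$ for the gated network. Let $\Pi_n$ project onto the orthogonal complement of the current gates $w_1,\dots,w_m$. We use two spectral projectors:

- $P_n$, onto the leading $m+r$ eigenvectors of $\mathsf G_n$;
- $\widehat P_n$, onto the leading $r$ eigenvectors of $\Pi_n\mathsf G_n\Pi_n$.

Both depend only on the current parameters. For an orthogonal projector $P$ define
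$$
A_{\min}(P)=\lambda_{\min}(U^TPU),\qquad \mathcal R(P)=\mathbb E\big[(y-\mathbb E[y\mid Px])^2\big].
$$
The first quantity tests the weakest teacher direction. The second is the risk of the best predictor refitted on the selected subspace.

## 4 Subspace recovery and loss release with a gate

All constants below are independent of $d$, and all limits are as $d\to\infty$.

**Theorem 4.1 (Every direction of every teacher).** *Fix a teacher with $k\ge3$, a width $m\ge r$ and admissible biases. There are $s_*,h_*>0$ with the following property. For $0<s\le s_*$ and $0<h\le h_*$, there are constants $C_0,\Delta_0>0$ and a random variable $\tau_*\in(0,\infty)$ such that the gated network satisfies the following, for all $\Delta\in(0,\Delta_0)$ and $\delta>0$.*

1. ***Uninformative start.*** *If $P$ projects onto a subspace of the span of the initial weights, then $\|PU\|\to0$ and $\mathcal R(P)\to1$ in probability.*

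2. ***Loss release.*** *We have $hN_\Delta/d^{k-2}\to\tau_*$ in distribution.*

3. ***Recovery on the plateau.*** *Let $\mathcal G_n$ be the event that the cutoff gaps defining $P_n$ and $\widehat P_n$ are positive and*
$$
|L_n-1|\le\frac{\log d}{d^{k-1}},\qquad
\min\{A_{\min}(P_n),A_{\min}(\widehat P_n)\}\ge1-\frac{\log d}{d},\qquad
\mathcal R(\widehat P_n)\le\delta .
$$
*Then*
$$
\sup_{n\ge C_0\log d}\Pr\big(n<N_\Delta\text{ and }\mathcal G_n\text{ fails}\big)\to0 .
$$

The variable $\tau_*$ is the blow-up time of the polynomial gradient flow (C.6), started from a Gaussian point. The width condition is necessary for this diagnostic, since $\Pi_n\mathsf G_n\Pi_n$ has rank at most $m$.

To state what happens without a gate, draw $U$ uniformly. A *probe* is any measurable map $\mathsf P$ from parameters to orthogonal projectors of a fixed rank $r'$. It may depend on $d$, $n$ and $F$.

**Theorem 4.2 (No hidden progress without a gate).** *Fix $k\ge2$, $m\ge1$ and admissible biases. For sufficiently small fixed $s,h>0$, and then sufficiently small fixed $\Delta>0$, the ungated network satisfies $hN_\Delta/d^{k-1}\to\tau_*'$ in distribution, for a random $\tau_*'\in(0,\infty)$. For every probe and every $\delta>0$,*
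$$
\sup_{n\ge0}\Pr\big(n<N_\Delta\text{ and }\|\mathsf P(\theta_n)U\|>\delta\big)\to0 .
$$

**Proof outline.** The complete proofs are in Appendices A–D. They have four steps.

*1. Reduction.* Training stays in the span of $U$ and the initial weights. It is therefore one fixed finite-dimensional system, started with teacher components of size $d^{-1/2}$.

*2. Relaxation.* In $O(\log d)$ updates, the initial output is erased and the readout reaches the least-squares fit for the current gates. The gate overlaps change only by a linear map.

*3. Slow motion and release.* The overlaps then ascend a nonnegative homogeneous polynomial. Its degree is $2k-2$ with a gate and $2k$ without one. A nearly monotone normalized potential carries the trajectory to a radius independent of $d$.

*4. Weak directions.* The error in tracking the least-squares fit can exceed the signal of a high-degree direction, so step 3 does not give recovery. We instead subtract a moving combination of the gates from the values. The remainder satisfies an exact stable recursion in which each input direction is forced only by the teacher's dependence on that direction.

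**The unmodified rank-$r$ eigenspace.** The gates contribute their own eigenvalues to $\mathsf G_n$, which explains the definitions of $P_n$ and $\widehat P_n$. These eigenvalues can be made smaller than the teacher eigenvalues when the leading tensor involves every direction, meaning that $\operatorname{Cov}(\nabla\phi_k(g))\succ0$. This covers parities, the interaction $h_2(x_1)x_2$, and the additive damped cubics of Kumar (2026) with arbitrary nonzero coefficients.

**Corollary 4.3.** *Let $k\ge3$. Suppose all biases equal an admissible $b$ for which, with $g_1\sim N(0,1)$,*
$$
\frac{(\mathbb E S'(g_1+b))^2}{\operatorname{Var}S(g_1+b)}<
\frac{\lambda_{\min}(\operatorname{Cov}\nabla\phi_k(g))}{\mathbb E|\nabla\phi_k(g)|^2}.
\tag{4.1}
$$
*Given $\delta>0$, take $m$ large and then $s,h$ small, all independently of $d$. At checkpoints $C_0\log d\le n=o(d^{k-2})$, with probability at least $1-\delta-o(1)$, the leading rank-$r$ projector of $\mathsf G_n$ itself is unique and has $A_{\min}\ge1-\delta$. For SiLU, (4.1) holds on an open interval of biases whenever its right side is positive.*

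**Quadratic signal.** For teachers such as $x_1x_2$ or $h_2(x_1)$, Theorem 4.2 gives a plateau of order $d$. The gate shortens it exponentially.

**Proposition 4.4.** *If $k=2$, then for sufficiently small fixed $s,h,\Delta>0$ there is a constant $C_0$ such that the gated network has $\Pr(N_\Delta\le C_0\log d)\to1$.*

**Finite samples.** Exact population gradients are not essential.

**Corollary 4.5.** *Suppose $F\in L^4$, and let each update use the gradient of the unbiased sample variance of $y-f$ on a fresh batch. There is a constant $C_1$ such that Theorem 4.1 holds for all batch sizes at least $d^{C_1}$.*

## 5 Plateau lengths across architectures

Consider any network $f_\theta(x)=\mathcal N(\mathsf Wx,\psi)$ with first layer $\mathsf W\in\mathbb R^{q\times d}$ and finitely many other parameters $\psi$. The map $\mathcal N$ is smooth and does not depend on $d$. It and its derivatives grow at most polynomially in the first argument, locally uniformly in $\psi$. Initialize the rows independently as $N(0,\varrho_i^2I_d/d)$ with $\varrho_i>0$, fix $\psi_0$, and train as before.

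To scales $\varrho$ and parameters $\psi$ associate the point $([\,0,\ \operatorname{diag}\varrho\,],\psi)$ of the same network in input dimension $r+q$. Put $V=\operatorname{Var}f_\theta$. Call $(\varrho_*,\psi_*)$, with $\varrho_{*,i}\ge0$, a *regular zero* if $V$ vanishes at its associated point $\theta_*$ and, for some $c>0$,
$$
|\nabla V|^2\ge cV\quad\text{near }\theta_* .
\tag{5.1}
$$
A multilayer perceptron of any depth with zero last layer is a regular zero whenever its last hidden features are linearly independent modulo constants. The gated network with $s=0$ is also one, and there some $\varrho_{*,i}$ vanish.

**Theorem 5.1 (The gate attains the best exponent).** *Let $(\varrho,\psi_0)$ lie in a sufficiently small fixed neighborhood of a regular zero, and let $h$ be a sufficiently small constant.*

1. *If $k\ge3$, then $\Pr(N_\Delta\le n_d)\to0$ for every $\Delta>0$ and every $n_d=o(d^{k-2})$.*
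2. *If all $\varrho_{*,i}>0$ and $k\ge2$, the same holds for every $n_d=o(d^{k-1})$. Moreover, $\|\mathsf P(\theta_{n_d})U\|\to0$ in probability for every probe.*

## 6 Discussion

**What the gate contributes.** An ungated neuron silences its random initial output by shrinking its head, and its input weights remain random. A gated neuron can do so by erasing a whole input-weight vector, which then records the teacher's gradient. The gate keeps that vector coupled to nonlinear functions of the input. The same fact produces both the early recovery and the shorter plateau.

**Which diagnostic sees the progress.** Refitting the readout on the frozen gates gives risk $1-O(d^{1-k})$ during the plateau, by (C.1). A linear refit of the last hidden layer therefore detects nothing here, although a refit on the AGOP subspace has vanishing risk. This differs from the small-initialization regime of Kumar (2026), where the hidden features themselves improve.

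**Limits and next questions.** We require the values to start a constant factor smaller than the gates and heads. The isotropic vanishing initialization of Kumar (2026) is not covered.

The lower bounds concern fixed size, fixed hyperparameters and independently drawn first-layer rows. Dimension-dependent learning rates or initialization can shorten an ungated plateau, and two ungated neurons with tied weights and opposite heads imitate a gate to first order.

A direction that first appears in degree $l$ enters the values at size $d^{-(l-1)/2}$. The exponent in Corollary 4.5 grows accordingly, and we claim no improvement in sample complexity. The loss decrease we prove is a positive constant, which may be small. Widths that grow with $d$, and the trajectory after the first release, remain open.

## 7 Conclusion

At fixed scale, the architecture determines whether a plateau hides anything. An ungated network holds no usable information about the teacher subspace while it waits. A gated network holds all of it after logarithmically many updates, for every teacher with information exponent at least three, and it leaves the plateau sooner by a factor of the dimension.

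## AI use

An AI system developed and wrote this paper. The proofs have not been formally verified.

## Appendix A. Reduction to a fixed dimension

Use the general form of Section 5. For the gated network, $\mathsf W$ stacks the matrix $W$ of gates on the matrix $Z$ of values. Put $\varepsilon=d^{-1/2}$.

By rotation invariance, let $U$ consist of the first $r$ coordinate vectors. Couple all dimensions by writing
$$
\mathsf W_0=\varepsilon\operatorname{diag}(\varrho)\,[\,\mathsf g,\ \mathsf g^\perp],\qquad \mathsf g\in\mathbb R^{q\times r},
$$
using the first $d$ columns of one infinite standard Gaussian array. Let $E$ be the row space of $\mathsf g^\perp$.

If the rows of $\mathsf W$ lie in $\operatorname{span}(U)\oplus E$, so do the rows of $\nabla_{\mathsf W}L$. Indeed, the remaining input component is centered and independent of $(y,\mathsf Wx)$. In the basis of $E$ given by polar decomposition, $\varepsilon\mathsf g^\perp$ becomes $(\varepsilon^2\mathsf g^\perp\mathsf g^{\perp T})^{1/2}$, which tends to $I_q$ almost surely.

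Training is thus gradient descent on one smooth function, the loss in input dimension $r+q$. Only the starting point depends on $d$. Writing $\zeta=\mathsf WU$ for the teacher components, we have almost surely
$$
\zeta_0=\varepsilon\operatorname{diag}(\varrho)\mathsf g,\qquad
\theta_0\to\bar\theta_0:=([\,0,\ \operatorname{diag}\varrho\,],\psi_0).
\tag{A.1}
$$

We work on this coupled space. The constants $c,C$ are deterministic and independent of $d$, $s$ and $h$. Constants in $O(\cdot)$ may depend on the realization. A superscript $+$ denotes the next iterate. We write
$$
L=1-2\mathcal C+V,\qquad \mathcal C=\mathbb E[yf_\theta].
$$

**Lemma A.1.** *The function $\mathcal C$ vanishes to order $k$ on $\{\zeta=0\}$, and $\nabla_\zeta L=0$ there. For every orthogonal projector $P$,*
$$
\sum_l A_{\min}(P)^l\,\frac{|T_l|^2}{l!}\le1-\mathcal R(P)\le\|PU\|^{2k}.
$$
*In particular, $\mathcal R(P)\to0$ when $A_{\min}(P)\to1$.*

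*Proof.* At $\zeta=0$, an order-$l$ derivative of $f_\theta$ in $\zeta$ is a polynomial of degree $l$ in $U^Tx$, with coefficients independent of $U^Tx$. It is orthogonal to $y$ when $l<k$. Also, $V$ is even in $\zeta$. This proves the first sentence.

Conditioning on $Px$ applies $P^{\otimes l}$ to the $l$th Hermite tensor. Hence
$$
1-\mathcal R(P)=\sum_l\frac{\langle T_l,(U^TPU)^{\otimes l}T_l\rangle}{l!},
$$
which gives both bounds. The last claim follows by dominated convergence. ∎

**Lemma A.2.** *Put $\omega=U^Tw$ and $\mu_l=\mu_l(w,b)$. Where $|\omega|<|w|$,*
$$
\mathbb E\big[y\,S(w^Tx+b)(z^Tx+c)\big]
=\sum_{l\ge k}\Big\{\mu_{l-1}\nabla\phi_l(\omega)^TU^Tz+(c\mu_l+w^Tz\,\mu_{l+1})\phi_l(\omega)\Big\}.
\tag{A.2}
$$
*The series may be differentiated term by term, and $\nabla_w\mu_l=\mu_{l+2}w$.*

*Proof.* By Stein's lemma, the expected $l$th input derivative of the neuron is
$$
l\mu_{l-1}\operatorname{sym}(w^{\otimes(l-1)}\otimes z)+(c\mu_l+w^Tz\,\mu_{l+1})w^{\otimes l}.
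$$
Parseval's identity gives (A.2), and Stein's lemma gives the formula for $\nabla_w\mu_l$. We have $|\mu_l|\le C\sqrt{l!}\,|w|^{-l}$ locally uniformly, and $|\nabla^i\phi_l(\omega)|\le l^i|\omega|^{l-i}/\sqrt{l!}$. Every differentiated series therefore converges geometrically. ∎

## Appendix B. Relaxation near a regular zero

Let $\theta_*$ be a regular zero. Put $\kappa=k$ if all $\varrho_{*,i}>0$. Otherwise assume $k\ge3$ and put $\kappa=k-1$. In both cases $\kappa\ge2$.

**Lemma B.1.** *On every sufficiently small ball $\mathcal O$ about $\theta_*$,*
$$
-C|\zeta|^{2\kappa}\le L-1\le C(V+|\zeta|^{2\kappa}).
\tag{B.1}
$$
*Let $h$ be small and let $\bar\theta_0$ be close enough to $\theta_*$. Almost surely, for large $d$ and all $n\le\log^2d$, the iterates lie in the concentric ball of half the radius, and*
$$
|\zeta_n|\le2|\zeta_0|,\quad
\sqrt{V_n}\le(1-ch)^n\sqrt{V_0}+C|\zeta_0|^\kappa,\quad
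|\theta_{n+1}-\theta_n|\le Ch\big(\sqrt{V_n}+|\zeta_0|^\kappa\big).
\tag{B.2}
$$

*Proof.* The function $\sqrt V$ is the norm of a smooth $L^2$-valued map. It is therefore locally Lipschitz, and $|\nabla V|\le C\sqrt V$. By (5.1), the gradient flow of $V$ from $\theta$ has length at most $C\sqrt{V(\theta)}$. It ends at a point $\theta'$ where $V=0$.

At $\theta'$ we have $\mathcal C=0$ and $\nabla^2V\succeq0$. We claim that also
$$
|\nabla\mathcal C(\theta')|\le C|\zeta'|^\kappa,\qquad \|\nabla^2\mathcal C(\theta')\|\le C|\zeta'|.
$$
When $\kappa=k-1$, this follows from Lemma A.1. When $\kappa=k$, the rows of $\mathsf W'$ are linearly independent, so $\mathcal N(\cdot,\psi')$ is constant. All derivatives of $\mathcal C$ in $\mathsf W$ alone then vanish at $\theta'$. The remaining ones obey the bounds, because $\partial_\psi\mathcal C$ vanishes to order $k$ on $\{\zeta=0\}$.

Put $\sigma=|\zeta|+\sqrt V$. Taylor expansion from $\theta'$ gives, at $\theta$,
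$$
|\nabla\mathcal C|\le C(|\zeta|^\kappa+\sigma\sqrt V),\qquad
|\mathcal C|\le C\sqrt V(|\zeta|^\kappa+\sigma\sqrt V),\qquad
\nabla^2L\succeq-C\sigma I.
\tag{B.3}
$$
Since $\sigma$ is small on $\mathcal O$, Young's inequality gives (B.1).

For small $h$, (5.1) gives $V(\theta-h\nabla V)\le(1-ch)V$. Adding the displacement $2h\nabla\mathcal C$ and using (B.3), we obtain
$$
\sqrt{V^+}\le(1-ch)\sqrt V+Ch|\zeta|^\kappa,\qquad |\theta^+-\theta|\le Ch(\sqrt V+|\zeta|^\kappa).
$$
Since $\nabla_\zeta L$ vanishes at $\zeta=0$,
$$
\zeta^+=(I-h\bar H)\zeta,\qquad \bar H=\int_0^1\nabla^2_{\zeta\zeta}L(t\zeta,\cdot)\,dt .
\tag{B.4}
$$
Here $-C\sigma I\preceq\bar H\preceq h^{-1}I$, so $|\zeta^+|\le(1+Ch\sigma)|\zeta|$.

Now use induction on $n$. While (B.2) holds and $n\le\log^2d$, both $h\sum_{i\le n}\sigma_i$ and the path length are at most $C\sqrt{V_0}+o(1)$. This is small when $\bar\theta_0$ is close to $\theta_*$, which closes the induction. ∎

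Let $n_0$ be the least integer with $(1-ch)^{n_0}\le\varepsilon^{\kappa+1}$. It is at most a deterministic multiple of $\log d$. For large $d$, we have $\sqrt{V_{n_0}}\le C|\zeta_0|^\kappa$.

**Lemma B.2.** *Let $U$ be uniformly distributed, and let $P_{\mathsf W}$ project onto the row space of $\mathsf W_n$. For every probe and every $n$,*
$$
\mathbb E\,|\mathsf P(\theta_n)(I-P_{\mathsf W})U|^2\le\frac{rr'}{d-q}.
$$

*Proof.* The law of $(\theta_n,U)$ is unchanged when both are rotated by an independent uniform orthogonal matrix $O$. Condition on $(\theta_n,U)$ and on the restriction of $O$ to the row space. This fixes the rotated parameters, and hence the probe's output. Each column of $O(I-P_{\mathsf W})U$ is then uniform on a sphere of radius at most one, in a space of dimension at least $d-q$. Its expected squared projection on a fixed $r'$-dimensional space is at most $r'/(d-q)$. ∎

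**Proof of Theorem 5.1.** Let $n$ be the first index after $n_0$ with $|\theta_n-\theta_{n_0}|>|\zeta_0|$. Up to and including that index, the iterates lie in $\mathcal O$ and satisfy $|\zeta|\le C|\zeta_0|$. By (B.1), their losses are at least $1-C|\zeta_0|^{2\kappa}$, while $L_{n_0}\le1+C|\zeta_0|^{2\kappa}$.

The descent inequality $|\theta^+-\theta|^2\le2h(L-L^+)$ and Cauchy–Schwarz give
$$
|\zeta_0|^2<2hn\,(L_{n_0}-L_n)\le Chn|\zeta_0|^{2\kappa}.
$$
Thus the bounds on $\zeta$ and $L$ hold for at least $c|\zeta_0|^{2-2\kappa}/h$ updates. By (A.1), this is a positive random multiple of $d^{\kappa-1}$. Both lower bounds follow.

In the second case, the rows stay uniformly independent, so $\|P_{\mathsf W}U\|\le C|\zeta|\to0$. Lemma B.2 then proves the claim about probes. ∎

## Appendix C. The plateau and its release in two-layer networks

### C.1 Eliminating the readout

Let $p=(w_j,b_j)_j$, and split it as $p=(\omega,\eta)$, where $\omega=WU\in\mathbb R^{m\times r}$. Write $S_j=S(w_j^Tx+b_j)$.

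For the gated network put $v_j=(z_j,c_j)$ and $u_j=a_jv_j$. Its features are the coordinates of $S_j\cdot(x,1)$, and $\kappa=k-1$. For the ungated network put $u_j=c_j$. Its features are the $S_j$, and $\kappa=k$.

Let $K(p)$ be the covariance matrix of the features and $\gamma(p)$ their covariance with $y$. The base point $\theta_*$ has orthonormal gates in $E$, the chosen biases, unit heads and $u=0$.

The matrix $K$ is positive definite at $\theta_*$. To see this, let $x_j$ denote the coordinate along the $j$th gate, and suppose $\sum_jS(x_j+b_j)\ell_j(x)$ is constant, with each $\ell_j$ affine. Applying $\partial_j^2$ shows that the $j$th term is affine in $x_j$. If $\ell_j\ne0$, then $S$ is a smooth ratio of two affine functions, and so is a polynomial. This was excluded.

It follows that $V=u^TKu$ satisfies (5.1). Lemma B.1 therefore applies for small $s$, with $|u|\asymp\sqrt V$. On $\mathcal O$, put
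$$
u^*=K^{-1}\gamma,\qquad e=u-u^*,\qquad \Phi=\gamma^TK^{-1}\gamma,
\qquad\text{so that}\qquad L=1-\Phi(p)+e^TKe.
\tag{C.1}
$$

By (A.2), $\gamma$ and $u^*$ vanish to order $\kappa$ in $\omega$. In the gated case, only the features $S_jU^Tx$ contribute at this order. At $\omega=0$ they are uncorrelated with the other features and have covariance $\Sigma\otimes I_r$, where $\Sigma=(\mathbb ES_jS_l)_{jl}$. The leading Taylor term of $\Phi$ in $\omega$ is therefore
$$
\Psi_\eta(\omega)=\operatorname{tr}\big(B^T\Sigma^{-1}B\big),\qquad
B_j=\mu_{k-1,j}\nabla\phi_k(\omega_j).
\tag{C.2}
$$
Here $B_j$ is the $j$th row of $B$, and $\mu_{l,j}=\mu_l(w_j,b_j)$ and $\Sigma$ are evaluated at $(0,\eta)$. In the ungated case, replace $\Sigma$ by $K$ and take $B_j=\mu_{k,j}\phi_k(\omega_j)$.

Shrink $\mathcal O$ so that the finitely many $\mu_{l,j}$ used in the proofs do not vanish on it. Then $\Psi_\eta$ is a nonzero, nonnegative, homogeneous polynomial of degree $2\kappa$.

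### C.2 The state after relaxation

**Lemma C.1.** *There are a deterministic $\bar\theta\in\mathcal O$, with $\omega=0$ and $u=0$, and a nondegenerate Gaussian matrix $X_0\in\mathbb R^{m\times r}$ with the following property. Almost surely, $\theta_n\to\bar\theta$ and $\omega_n/\varepsilon\to X_0$ whenever $n\to\infty$ with $n\le\log^2d$. If $\mathsf g_W$ denotes the gate rows of $\mathsf g$, then*
$$
|\bar\theta-\theta_*|\le Cs,\qquad |X_0-\mathsf g_W|\le Cs|\mathsf g|.
$$

*Proof.* For fixed $n$, (A.1) shows that $\theta_n$ has a deterministic limit as $d\to\infty$. By (B.4), $\zeta_n/\varepsilon$ has a limit that is linear in $\mathsf g$.

Next, $\nabla_\omega L=-2\nabla_\omega(u^T\gamma)+\nabla_\omega(u^TKu)$. The first term is at most $C|u||\omega|^{\kappa-1}$. The second is quadratic in $u$ and vanishes when $\zeta=0$. Hence
$$
|\omega^+-\omega|\le Ch|u||\zeta|.
$$
By (B.2), the increments of $\theta_n$ and of $\omega_n/\varepsilon$ are $O((1-ch)^n+\varepsilon^\kappa)$. We may therefore pass from fixed $n$ to $n\to\infty$. Summing the increments, with $\sqrt{V_0}\le Cs$, gives the two displayed bounds.

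The matrix $X_0$ is linear in $\mathsf g$. For small $s$, the second bound shows that this linear map is onto. ∎

**Lemma C.2.** *There is a deterministic $n_1=O(\log d)$ such that, almost surely for large $d$, the following hold from step $n_1$ for as long as the iterates stay in $\mathcal O$:*
$$
|e|\le C|\omega|^{3\kappa-2},
\tag{C.3}
$$
$$
|\omega^+-\omega-h\nabla\Psi_\eta(\omega)|+|\eta^+-\eta|+|a^+-a|\le Ch|\omega|^{2\kappa}.
\tag{C.4}
$$

*Proof.* We have $\nabla_uL=2Ke$. The exact update is $u^+=u-2hMKe$, where $M=I$ without a gate. With a gate, $M$ is block diagonal with blocks $a_ja_j^+I+v_jv_j^T$. Since $M$ is close to $I$ on $\mathcal O$,
$$
|u^+-u^*(p)|\le(1-2ch)|e|.
$$
Differentiating (C.1) in $p$ gives
$$
|p^+-p-h\nabla\Phi|\le Ch(|\omega|^{\kappa-1}+|e|)\,|e|.
\tag{C.5}
$$

Suppose that $|e|\le|\omega|^{\kappa-1/2}$. Then
$$
|p^+-p|\le Ch(|\omega|^{2\kappa-1}+|\omega|^{\kappa-1}|e|)\le Ch|\omega|^2,
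$$
and $|u^*(p^+)-u^*(p)|\le C|\omega|^{\kappa-1}|p^+-p|$. On a small ball, it follows that
$$
|e^+|\le(1-ch)|e|+Ch|\omega|^{3\kappa-2},\qquad |\omega^+|\ge(1-Ch|\omega|)|\omega|.
$$
These inequalities preserve the supposition. They also show that $\chi=|e|/|\omega|^{3\kappa-2}$ satisfies $\chi^+\le(1-ch/2)\chi+Ch$.

At step $n_0$, we have $|e|=O(\varepsilon^\kappa)$, and $|\omega|\asymp\varepsilon$ by Lemma C.1. The supposition holds there, and $\chi$ is bounded by a fixed power of $d$. After $O(\log d)$ more steps we have $\chi\le C$, which is (C.3).

Finally, $\nabla_\omega\Phi-\nabla\Psi_\eta$ and $\nabla_\eta\Phi$ are at most $C|\omega|^{2\kappa}$, and $|a^+-a|\le Ch|u||e|$. Together with (C.3) and (C.5), this proves (C.4). ∎

### C.3 The limiting flow

Let $\bar\eta$ be the $\eta$-component of $\bar\theta$, and put $\Psi=\Psi_{\bar\eta}$. Let $\tau_*$ be the maximal existence time of
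$$
X'=\nabla\Psi(X),\qquad X(0)=X_0 .
\tag{C.6}
$$
A polynomial has finitely many critical values on the unit sphere. Let $Q_*$ be the least positive critical value of $\Psi$ there.

**Lemma C.3.** *Almost surely $0<\tau_*<\infty$. As $\tau\uparrow\tau_*$, we have $|X|\to\infty$ and $\lim\Psi(X)/|X|^{2\kappa}\ge Q_*$. The law of $\tau_*$ has no atoms. For each fixed $\tau$, the law of $X(\tau)$ on $\{\tau<\tau_*\}$ is absolutely continuous.*

*Proof.* Put $Q=\Psi(X)/|X|^{2\kappa}$. Euler's identity and Cauchy–Schwarz give
$$
|X|'=2\kappa Q|X|^{2\kappa-1},\qquad
Q'=|X|^{-2\kappa}\Big(|\nabla\Psi|^2-\frac{\langle X,\nabla\Psi\rangle^2}{|X|^2}\Big)\ge0 .
\tag{C.7}
$$
Almost surely $Q(0)>0$, so $|X|$ blows up in finite time.

In the clock $\int|X|^{2\kappa-2}d\tau$, the direction $X/|X|$ follows the spherical gradient flow of $\Psi$. This clock diverges, because $\log|X|$ grows at a bounded rate in it. Thus $Q$ increases to a positive critical value.

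Scaling $X_0$ by $t$ scales $\tau_*$ by $t^{2-2\kappa}$. Each level set of $\tau_*$ therefore meets each ray at most once, and is null. The last claim holds because the time-$\tau$ flow map is a diffeomorphism on its open domain. ∎

### C.4 Release

Say that a sequence of checkpoints $n=n_d$ has *slow time* $\tau$ if $nh\varepsilon^{2\kappa-2}\to\tau$.

**Proposition C.4.** *There is a deterministic $\Delta_0>0$ such that the following hold almost surely.*

1. *For checkpoints $n\ge n_1$ with slow time $\tau<\tau_*$, we have $\theta_n\to\bar\theta$, $\omega_n/\varepsilon\to X(\tau)$ and $|L_n-1|=O(\varepsilon^{2\kappa})$. All earlier iterates lie in $\mathcal O$ and have $|\zeta|=O(\varepsilon)$.*
2. *For $0<\Delta\le\Delta_0$, we have $h\varepsilon^{2\kappa-2}N_\Delta\to\tau_*$.*

*Proof.* While $\omega/\varepsilon$ is bounded, (C.4) is an Euler scheme for (C.6) with step $h\varepsilon^{2\kappa-2}$ and a vanishing perturbation. Over bounded slow time, $\eta$ and $a$ move by $O(\varepsilon^2)$. Lemma C.1 and the discrete Grönwall inequality give the convergence in part 1. The other claims in part 1 follow from (B.2), (C.1) and (C.3). By (B.1), we also get $\liminf h\varepsilon^{2\kappa-2}N_\Delta\ge\tau_*$.

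For the upper bound, put $Q_n=\Psi_{\eta_n}(\omega_n)/|\omega_n|^{2\kappa}$. The first and second derivatives of this quotient in $\omega$ are at most $C/|\omega|$ and $C/|\omega|^2$. Using (C.4) and the identities behind (C.7), we obtain
$$
Q^+\ge Q-Ch|\omega|^{2\kappa-1},\qquad
|\omega^+|\ge|\omega|+h(2\kappa Q-C|\omega|)|\omega|^{2\kappa-1}.
$$

Start at a slow time $\tau<\tau_*$ so late that $Q\ge3Q_*/4$ for large $d$. Let $\rho$ be a small deterministic constant. While $Q\ge Q_*/2$ and $|\omega|\le\rho$,
$$
|\omega^+|-|\omega|\ge hQ_*|\omega|^{2\kappa-1}.
\tag{C.8}
$$
Hence $\sum h|\omega|^{2\kappa-1}\le2\rho/Q_*$ over this stretch. The total decrease of $Q$ and the total motion of $\eta$ and $a$ are at most $C\rho/Q_*$. For small $\rho$, the bound $Q\ge Q_*/2$ therefore persists, and the iterates stay in $\mathcal O$, through the first step with $|\omega|\ge\rho$.

At that step, (C.1) and (C.3) give
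$$
1-L\ge Q_*\rho^{2\kappa}/4=:\Delta_0 .
$$
By (C.8), $|\omega|^{2-2\kappa}$ decreases by at least $chQ_*$ per step. The stretch thus takes slow time at most $CQ_*^{-1}|X(\tau)|^{2-2\kappa}+o(1)$. Letting $\tau\uparrow\tau_*$ proves part 2. ∎

**Uniformity over checkpoints.** To bound a supremum over $n$ in Theorem 4.1 or 4.2, choose a nearly maximizing sequence $n_d$. Pass to a subsequence with slow time $\tau\in[0,\infty]$. Almost surely $\tau\ne\tau_*$, and if $\tau>\tau_*$ then eventually $n_d\ge N_\Delta$. By bounded convergence, it suffices to prove the desired conclusion for large $d$, almost surely on $\{\tau<\tau_*\}$.

**Proof of Theorem 4.2.** Proposition C.4 with $\kappa=k$ gives the limit law. On $\{\tau<\tau_*\}$, it also gives $\|P_{\mathsf W}U\|=O(\varepsilon)$; for $n<n_1$ this follows from (B.2). Lemma B.2 completes the proof. ∎

## Appendix D. Recovery of every teacher direction

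This appendix concerns the gated network with $k\ge3$.

### D.1 A basis adapted to the teacher

Let $\mathcal E_l$ be the space of $\xi\in\mathbb R^r$ with $\partial_\xi\phi_{l'}\equiv0$ for all $l'\le l$. These spaces decrease from $\mathcal E_{k-1}=\mathbb R^r$. Their intersection is zero, because $F$ is not constant along any direction.

Choose the columns of $U$ according to orthonormal bases of the spaces $\mathcal E_{l-1}\ominus\mathcal E_l$. This assigns degrees $k=k_1\le\dots\le k_r$ to the coordinates, with
$$
\partial_i\phi_l\equiv0\quad(l<k_i),\qquad \pi_i:=\partial_i\phi_{k_i}\not\equiv0 .
\tag{D.1}
$$
The polynomials $\pi_1,\dots,\pi_r$ are linearly independent. Indeed, $\pi_i$ is homogeneous of degree $k_i-1$, and $\xi\mapsto\partial_\xi\phi_l$ is injective on $\mathcal E_{l-1}\ominus\mathcal E_l$.

Use bars for values at $\bar\theta$, and put $D=\operatorname{diag}(a_j)$. Define the $m\times r$ matrix
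$$
\mathsf Y(X)=\bar D^{-1}\bar\Sigma^{-1}\big(\bar\mu_{k_i-1,j}\,\pi_i(X_j)\big)_{j\le m,\ i\le r}.
$$
For almost every $X$, it has rank $r$ and no zero entry.

To check the rank, expand the determinant of the first $r$ rows of the last factor. It is a combination, with nonzero coefficients, of the linearly independent products $\prod_j\pi_{\sigma(j)}(X_j)$ over permutations $\sigma$. It is therefore a nonzero polynomial. Likewise, each entry of $\mathsf Y$ is a nontrivial combination of the independent polynomials $\pi_i(X_1),\dots,\pi_i(X_m)$.

### D.2 An exact recursion for the values

**Lemma D.1.** *There is a deterministic $C_0$ such that the following holds almost surely. For checkpoints $n\ge C_0\log d$ with slow time $\tau<\tau_*$, we can write*
$$
Z_n=\Gamma_nW_n+Y_nU^T+R_n^\perp,\qquad \|\Gamma_n\|\le1,\qquad \|R_n^\perp\|\le\varepsilon^{2k_r+1},
$$
*and $Y_n\operatorname{diag}(\varepsilon^{1-k_i})\to\mathsf Y(X(\tau))$.*

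*Proof.* Put $\ell_j=z_j^Tx+c_j$, $S_j'=S'(w_j^Tx+b_j)$ and $\tilde f=f-\mathbb Ef$. Then
$$
\nabla_xf=\sum_ja_j\,(S_jz_j+S_j'\ell_jw_j).
\tag{D.2}
$$
Stein's lemma gives
$$
\nabla_{z_j}V=2a_j\,\mathbb E\nabla_x(\tilde fS_j),\qquad
\nabla_{w_j}V=2a_j\,\mathbb E\nabla_x(\tilde fS_j'\ell_j).
$$
Both are linear combinations of the rows of $W$ and $Z$. Apart from the term $2D\Sigma DZ$ in $\nabla_ZV$, all their coefficients are at most $C|v|$.

Now differentiate (A.2). Derivatives that fall on $\mu_l$ or on $w^Tz$ produce multiples of $w_j$ and $z_j$, with coefficients at most $C|\omega|$. The remaining terms lie in the teacher subspace. The update therefore has the exact form
$$
W^+=M_{11}W+M_{12}Z+2hD\,\mathsf T'U^T,\qquad
Z^+=M_{21}W+M_{22}Z+2hD\,\mathsf TU^T,
$$
where $M_{22}=I-2hD\Sigma D$. With $\alpha=|v|+|\omega|$, the $m\times m$ blocks satisfy
$$
\|M_{22}\|\le1-ch,\qquad \|M_{11}-I\|+\|M_{12}\|+\|M_{21}\|\le Ch\alpha .
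$$
The entries of $\mathsf T$ and $\mathsf T'$ are the derivatives of the series (A.2) in its explicit arguments $U^Tz$ and $\omega$, respectively. By (D.1),
$$
\mathsf T_{ji}=\mu_{k_i-1,j}\,\pi_i(\omega_j)+O(|\omega|^{k_i}),\qquad
\mathsf T'_{ji}=O(|\zeta|^{k_i-1}).
\tag{D.3}
$$

Define $\Gamma_0=0$ and
$$
\Gamma^+=(M_{21}+M_{22}\Gamma)(M_{11}+M_{12}\Gamma)^{-1}.
$$
If $\|\Gamma\|\le1$, the inverse exists and $\|\Gamma^+\|\le(1-ch)\|\Gamma\|+Ch\alpha$. Since $\alpha$ is small on $\mathcal O$, the bound $\|\Gamma\|\le1$ persists. Since $\alpha=O(\varepsilon)$ after step $n_1$, we also have $\Gamma\to0$ uniformly after step $2n_1$.

The definition gives $M_{21}-\Gamma^+M_{11}=-(M_{22}-\Gamma^+M_{12})\Gamma$. Hence $R=Z-\Gamma W$ satisfies
$$
R^+=(M_{22}-\Gamma^+M_{12})\,R+2h\,(D\mathsf T-\Gamma^+D\mathsf T')\,U^T.
\tag{D.4}
$$
The matrix multiplying $R$ has norm at most $1-ch/2$.

The component $R^\perp=R(I-UU^T)$ has no forcing and decays geometrically. For large $C_0$, it and the homogeneous part of the solution $Y=RU$ are both at most $\varepsilon^{2k_r+1}$. We also take $C_0\log d\ge3n_1$.

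Finally, divide the $i$th teacher column of (D.4) by $\varepsilon^{k_i-1}$. By (D.3), its forcing is bounded at all steps up to $n$. For each fixed $t$, Proposition C.4 shows that at step $n-t$ the multiplier tends to $I-2h\bar D\bar\Sigma\bar D$. The forcing at that step tends to
$$
2h\bar D\,\big(\bar\mu_{k_i-1,j}\,\pi_i(X_j(\tau))\big)_j .
$$
Summing the geometric series by dominated convergence gives the $i$th column of $\mathsf Y(X(\tau))$. ∎

### D.3 From values to the AGOP

We use the following form of the comparison in Kumar (2026). Suppose a positive semidefinite matrix $\mathsf M$ has quadratic form at least $\lambda$ on the unit vectors of a subspace $\mathcal H$, and at most $\lambda'<\lambda$ on those of $\mathcal H^\perp$. The min–max principle gives a positive gap at rank $\dim\mathcal H$. The corresponding leading projector satisfies $P\preceq\mathsf M/\lambda$. Since the ranks are equal,
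$$
\|P-P_{\mathcal H}\|^2=\|PP_{\mathcal H^\perp}\|^2\le\lambda'/\lambda .
\tag{D.5}
$$

**Proof of Theorem 4.1.** The initial weights span a uniformly random subspace of dimension $2m$. Together with Lemma A.1, this proves part 1. Part 2 is Proposition C.4 with $\kappa=k-1$.

For part 3, fix checkpoints $n\ge C_0\log d$ with deterministic slow time $\tau$, and work on $\{\tau<\tau_*\}$. Proposition C.4 gives $|L_n-1|=O(d^{1-k})$. By Lemma C.3, the matrix $\mathsf Y(X(\tau))$ almost surely has rank $r$ and no zero entry. Also $\|(I-\Pi)U\|=O(\varepsilon)$. Lemma D.1 therefore gives a random $c'>0$ such that, for large $d$,
$$
\sigma_{\min}(Y)\ge c'\varepsilon^{k_r-1},\qquad |\Pi z_j|\ge c'\varepsilon^{k-1}\quad(j\le m).
\tag{D.6}
$$

Let $\mathcal H$ be the span of $U$ and the gates. It has dimension $m+r$. For a unit vector $\xi$, put $t(\xi)=(\xi^T\mathsf G\xi)^{1/2}$, the $L^2$ norm of $\xi^T\nabla_xf$. If $\xi\perp\mathcal H$, then $W\xi=0$ and $Z\xi=R^\perp\xi$. By (D.2),
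$$
t(\xi)\le C\varepsilon^{2k_r+1}.
\tag{D.7}
$$

Now take $\xi\in\mathcal H$. Conditionally on $Wx$, the function $\xi^T\nabla_xf$ is affine in $\Pi x$, with slope
$$
\sum_ja_j(w_j^T\xi)\,S_j'\,\Pi z_j .
$$
The Gram matrix $(\mathbb ES_j'S_l')_{jl}$ is uniformly positive definite on $\mathcal O$, since at $\theta_*$ the $S_j'$ are independent and nonconstant. Therefore
$$
t(\xi)^2\ge c\sum_j(w_j^T\xi)^2|\Pi z_j|^2 .
$$
By (D.6), $|W\xi|=O(\varepsilon^{1-k}t)$. Since $\Sigma\succeq cI$, (D.2) also gives $|Z\xi|\le C(t+|W\xi|)$. From $YU^T\xi=Z\xi-\Gamma W\xi-R^\perp\xi$, we conclude that
$$
|U^T\xi|=O(\varepsilon^{2-k-k_r}t)+o(1).
$$
On unit vectors of $\mathcal H$ we have $|W\xi|+|U^T\xi|\ge c$. Hence, for large $d$,
$$
t(\xi)\ge\varepsilon^{2k_r}\qquad(\xi\in\mathcal H).
\tag{D.8}
$$

Equations (D.5), (D.7) and (D.8) give the gap at rank $m+r$ and $\|P_n-P_{\mathcal H}\|=O(\varepsilon)$. Since $\mathcal H$ contains the teacher subspace, $A_{\min}(P_n)=1-O(1/d)$.

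For $\Pi\mathsf G\Pi$, use the $r$-dimensional subspace $\widehat{\mathcal H}=\Pi\mathcal H\subset\mathcal H$. The lower bound (D.8) holds on it. If $\xi\perp\widehat{\mathcal H}$, then $\Pi\xi\perp\mathcal H$, so (D.7) applies. This gives the gap at rank $r$ and $\|\widehat P_n-P_{\widehat{\mathcal H}}\|=O(\varepsilon)$.

Since $P_{\widehat{\mathcal H}}U=\Pi U=U+O(\varepsilon)$, we obtain $A_{\min}(\widehat P_n)=1-O(1/d)$. Lemma A.1 then gives $\mathcal R(\widehat P_n)\to0$. Thus $\mathcal G_n$ holds for all large $d$. ∎

## Appendix E. Proofs of the extensions

### E.1 Proof of Corollary 4.3

The checkpoints have slow time zero. By (C.3) and Proposition C.4, $\varepsilon^{1-k}f$ converges in $L^2$, together with its input gradient, to
$$
\sum_j\bar S_j\,\beta_j^TU^Tx,\qquad \beta=\bar\Sigma^{-1}B(X_0).
$$
The AGOP of this function is block diagonal with respect to $\operatorname{span}(U)\oplus E$, because the cross terms are odd in $U^Tx$. It suffices to show that the least eigenvalue of the teacher block strictly exceeds the norm of the other block, with probability greater than $1-\delta$. By Lemma C.1 and continuity, we may check this at $s=0$.

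There the gates are orthonormal, and the rows $g_j$ of $X_0$ are independent standard Gaussians. Put $\sigma_0^2=\operatorname{Var}S_j$ and $\sigma_1^2=\operatorname{Var}S_j'$. Then $\Sigma=\sigma_0^2I+\mu_0^2\mathbf 1\mathbf 1^T$, and the two blocks are
$$
\beta^T\Sigma\beta\succeq\sigma_0^2\beta^T\beta
\qquad\text{and}\qquad
\mu_1^2\,\beta\beta^T+\sigma_1^2\operatorname{diag}(|\beta_j|^2).
$$
Up to a common nonzero factor, $\beta_j$ equals $\nabla\phi_k(g_j)$ minus a fraction in $[0,1)$ of the sample mean of these vectors. Thus $\beta^T\beta/m$ lies between their sample covariance and their sample second moment. Also $\max_j|\beta_j|^2=o(m)$ in probability. The law of large numbers and (4.1) give the strict inequality for large $m$.

For SiLU, $|S(t)-te^t|\le|t|e^{2t}$. Hence, as $b\to-\infty$,
$$
\mathbb ES(g_1+b)=(b+1)e^{b+1/2}+O(|b|e^{2b}).
$$
This function tends to zero from below at $-\infty$ and to infinity at $+\infty$. It therefore has a minimum, at which $\mathbb ES'(g_1+b)=0$. Condition (4.1) holds near that point. ∎

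### E.2 Proof of Proposition 4.4

Let $H=\nabla^2L(\theta_*)$. By Lemma A.1, $H$ is block diagonal between $\zeta$ and the other coordinates, and it is positive semidefinite on the latter. Formulas (C.1) and (C.2) remain valid for $k=2$, and $\Psi$ is then a nonzero quadratic form. Thus $H$ has negative eigenvalues, and their eigenvectors lie in the $\zeta$-space. Let $-\lambda$ be the negative eigenvalue closest to zero.

Write $\xi=\xi_-+\xi_0$ for the decomposition into the negative and nonnegative eigenspaces. Choose a small $\varsigma\in(0,1)$, and consider the open cone $|\xi_0|<\varsigma|\xi_-|$. Then choose $\mathcal O$ so that, throughout it,
$$
\|\nabla^2L-H\|\le\varsigma\lambda/8,\qquad \xi^T\nabla^2L\,\xi\le-c|\xi|^2\quad\text{for $\xi$ in the cone}.
$$

Let $\theta_n'$ start from $\theta_0$ with $\zeta$ replaced by zero. This orbit keeps $\zeta=0$, where $\nabla L=\nabla V$. By (5.1), it stays within $Cs$ of $\theta_*$, and $V(\theta_n')$ decays geometrically.

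The difference $\xi=\theta-\theta'$ satisfies $\xi^+=(I-h\widetilde H)\xi$, where $\widetilde H$ is an average of Hessians. While both orbits lie in $\mathcal O$,
$$
|\xi_-^+|\ge(1+h\lambda)|\xi_-|-\tfrac18h\varsigma\lambda|\xi|,\qquad
|\xi_0^+|\le|\xi_0|+\tfrac18h\varsigma\lambda|\xi| .
$$
The cone is therefore invariant, and in it $|\xi_-|$ grows by a factor of at least $1+h\lambda/2$ per step. Outside it, $|\xi_0|$ grows by a factor of at most $1+h\lambda/4$.

For fixed $n$, the vector $(\theta_n-\theta_n')/\varepsilon$ converges to $\Lambda_n\mathsf g$, where the deterministic linear maps $\Lambda_n$ obey the same inequalities. If this limit never enters the cone, it is $O((1+h\lambda/4)^n)$. The matrices $\mathsf g$ with that growth form a linear subspace. This subspace is proper, because $s>0$ allows starting points inside the cone.

Almost surely, then, the difference enters the cone at a fixed step, with size of order $\varepsilon$, for all large $d$. It reaches a small fixed radius $\rho$ at a step $n\le C_0\log d$, and necessarily $n\to\infty$. At that step $L(\theta_n')\to1$ and $\nabla L(\theta_n')\to0$. Taylor's formula along the difference gives $L(\theta_n)\le1-c\rho^2/2+o(1)$. ∎

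### E.3 Proof of Corollary 4.5

We compare the sampled trajectory with the population trajectory from the same initialization, up to the release step constructed in Proposition C.4. For large $d$, this takes at most $d^k$ updates.

A line in parameter space involves at most $r+4m$ input directions. The second and third derivatives of $L$ are therefore bounded on bounded sets, uniformly in $d$. Decrease $h_*$ so that $h\|\nabla^2L\|\le1$ near the trajectory.

Formula (C.1) holds in the enlarged input space with the same $e$ on the population trajectory, because the added features are uncorrelated with $y$ and with the old features. Differentiating it twice and using (C.3), we get, after step $n_1$,
$$
\nabla^2L\succeq-C(|\omega|^{2\kappa-2}+|e|)I\succeq-C|\omega|^{2\kappa-2}I .
$$
Proposition C.4 and (C.8) show that $\sum h|\omega|^{2\kappa-2}$ is at most a deterministic multiple of $\log d$, for large $d$. The same is true of $n_1$. Hence there is a constant $C_2$ with
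$$
\prod_n\max\{1,\|I-h\nabla^2L(\theta_n)\|\}\le d^{C_2}.
$$

Suppose every gradient error is at most $\nu$. The distance $\mathsf d_n$ between the two trajectories satisfies
$$
\mathsf d_{n+1}\le\big(\|I-h\nabla^2L(\theta_n)\|+Ch\,\mathsf d_n\big)\mathsf d_n+h\nu .
$$
If $\nu\le d^{-C_2-2k-1}$, induction gives $\mathsf d_n\le2d^{C_2+k}\nu$.

Since $F\in L^4$, the batch gradient on a bounded parameter set is unbiased, with mean squared error at most $Cd$ divided by the batch size. Markov's inequality and a union bound over $d^k$ steps make $\nu$ smaller than any prescribed inverse power of $d$, with probability tending to one, once $C_1$ is large.

Near the trajectory, $L$, $\mathsf G$ and $\Pi$ are Lipschitz in the parameters, uniformly in $d$. By (D.7) and (D.8), both spectral gaps are at least $\varepsilon^{4k_r}/2$. All conclusions of Theorem 4.1 therefore transfer to the sampled trajectory. ∎
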